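\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\ex}{ex}

\title{On the Backtracking and Infeasibility Depth\\ of the Lin-Kernighan Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lin-Kernighan algorithm, in the form given by Korte and Vygen, has two parameters: the backtracking depth $p_1$, and the infeasibility depth $p_2$ up to which the search may create subtours. Zhong proved an approximation ratio of $O(\sqrt[k]{n})$ for \textsc{Metric TSP} when $p_1=2k-1$ and $p_2=2k-4$. We show that the second condition is not needed: for $p_1=2k-1$ and every $p_2\geq 0$ the ratio is $O(k^9\sqrt[k]{n})$.

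We also prove lower bounds, which have to withstand a search of unlimited depth. Let $k$ be fixed, $p_1=2k-1$ and $p_2\leq 2k-3$, and let the search choose among all candidates by the nearest neighbor or the lookahead rule once backtracking has ended. Then the ratio is $\Theta(\sqrt[k]{n})$ for $k=2,3,4,6$, and for all other $k$ under the Erd\H{o}s girth conjecture. In particular, with these rules it is $\Theta(\sqrt[3]{n})$ for the classical parameters $p_1=5$, $p_2=2$.

For the \textsc{(1,2)-TSP} the infeasibility depth does matter. With $p_2=0$ the ratio is $\frac32$ for every $p_1\geq 3$, while the classical parameters are known to guarantee $\frac{11}{8}$.
\end{abstract}

{\small\textbf{keywords:} traveling salesman problem; Lin-Kernighan algorithm; local search; approximation ratio; edge-ordered graphs}

\section{Introduction}
In the traveling salesman problem (TSP) we are given distances between $n$ cities and look for a shortest tour through all of them. In the \textsc{Metric TSP} the distances obey the triangle inequality. Many successful heuristics for this problem descend from the algorithm of Lin and Kernighan \cite{LK}. It grows a walk whose edges are alternately deleted from and added to the current tour, and tests along the way whether closing the walk gives a shorter tour.

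Korte and Vygen \cite{KV} describe the algorithm with two parameters. Up to the \emph{backtracking depth} $p_1$ all continuations of the walk are tried, and after that only one. Up to the \emph{infeasibility depth} $p_2$ the walk may create subtours, and after that it must always be possible to close it to a tour. The classical values are $p_1=5$ and $p_2=2$. With $p_2=0$ the search consists only of \emph{flips}, each of which reverses a final piece of a Hamiltonian path. Flips are the basic step of the traditional implementations \cite{ABCC}, whereas Helsgaun's implementation uses more general steps \cite{Helsgaun}.

Worst-case guarantees were first obtained for the simpler $k$-Opt algorithm, which exchanges at most $k$ edges at a time. Chandra, Karloff and Tovey \cite{CKT} bounded the approximation ratio of 2-Opt for \textsc{Metric TSP} by $O(\sqrt n)$, and Hougardy, Zaiser and Zhong \cite{HZZ} found the tight bound $\sqrt{n/2}$. For fixed $k\geq3$, Zhong \cite{Zhong} proved the bound $O(\sqrt[k]{n})$ for $k$-Opt. He showed that it is tight for $k=3,4,6$, and for all $k$ under the Erd\H{o}s girth conjecture. He also proved the upper bound for the Lin-Kernighan algorithm with $p_1\geq 2k-1$ and $p_2\geq 2k-4$.

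This result raises both parameters together, so it does not tell which of them is responsible for the improvement. However large $p_1$ is, the bounds above give only $O(\sqrt n)$ for $p_2=0$ and $O(\sqrt[3]{n})$ for $p_2=2$. Moreover, the lower bounds for $k$-Opt do not carry over to the Lin-Kernighan algorithm, because its walks continue beyond the backtracking depth. We ask what the infeasibility depth contributes to the approximation ratio.

\medskip
\noindent\textbf{New results.}
For \textsc{Metric TSP}, flips alone achieve the exponent $\frac1k$.

\begin{theorem}\label{thm:upper}
Let $k\geq 2$, $p_1\geq 2k-1$ and $p_2\geq 0$. The Lin-Kernighan algorithm has approximation ratio $O(k^9\sqrt[k]{n})$ for \textsc{Metric TSP}, however it chooses among its candidates. The hidden constant is absolute.
\end{theorem}

The proof uses only a very special kind of move. Searching all $k$-moves is W[1]-hard \cite{Marx}, but the special ones can be searched by dynamic programming.

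\begin{corollary}\label{cor:dp}
For every $k\geq 2$ there is a local search for \textsc{Metric TSP} that performs only $k$-moves, needs time $O(kn^4)$ per iteration, and has approximation ratio $O(k^9\sqrt[k]{n})$.
\end{corollary}

For the lower bound we specify how the walk is continued once backtracking has ended. Lin and Kernighan proposed to prefer a short added edge or, as a lookahead, a large difference between the next deleted edge and the added edge. We treat a family of rules, called \emph{greedy} (Definition~\ref{def:greedy}), that contains both criteria. Let $\ex(N,2k)$ be the largest number of edges of a graph with $N$ vertices and girth at least $2k$.

\begin{theorem}\label{thm:lower}
Fix $k\geq 2$, and let $p_1\leq 2k-1$ and $p_2\leq 2k-3$. If $\ex(N,2k)=\Omega(N^\gamma)$ for some $\gamma>1$, then the Lin-Kernighan algorithm with any greedy rule has approximation ratio $\Omega(n^{1-1/\gamma})$ for \textsc{Metric TSP}.
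\end{theorem}

\begin{corollary}\label{cor:tight}
Fix $k\geq 2$, and let $p_1=2k-1$ and $0\leq p_2\leq 2k-3$. With any greedy rule, the approximation ratio for \textsc{Metric TSP} is $\Theta(\sqrt[k]{n})$ if $k\in\{2,3,4,6\}$. Under the Erd\H{o}s girth conjecture this holds for all $k$.
\end{corollary}

The case $k=3$ includes the classical parameters. So in the range of the corollary, neither the infeasibility depth nor the unlimited greedy continuation changes the order of the ratio.

The answer is different for the \textsc{(1,2)-TSP}, where all distances are 1 or 2. Here 2-Opt has ratio $\frac32$ and 3-Opt has ratio $\frac{11}{8}$ \cite{KMSV,Zhong3}, and the ratio of $k$-Opt tends to $\frac{11}{10}$ \cite{Zhong,Zhong26}. With the classical parameters the Lin-Kernighan algorithm returns a 3-optimal tour \cite[Section 21.3]{KV}, so its ratio is at most $\frac{11}{8}$. Without infeasible steps, no amount of backtracking reaches this value.

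\begin{theorem}\label{thm:12}
For $p_2=0$, every $p_1\geq 3$ and every way of choosing among the candidates, the approximation ratio of the Lin-Kernighan algorithm for the \textsc{(1,2)-TSP} is $\frac32$.
\end{theorem}

\noindent\textbf{Outline of the paper.}
After the preliminaries, Section~\ref{sec:outline} explains the main ideas and their origins. Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:upper} the upper bound for \textsc{Metric TSP}. We compare them in Section~\ref{sec:compare}. Section~\ref{sec:12} treats the \textsc{(1,2)-TSP}.

\subsection{Preliminaries}
\subsubsection{TSP}
Distances $c(u,v)$ are symmetric and non-negative and satisfy the triangle inequality. As in \cite{Zhong}, distinct cities may have distance zero. We identify tours and walks with their edge sets and write $\triangle$ for the symmetric difference. A \emph{$k$-move} turns a tour into another tour by exchanging at most $k$ edges.

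The \emph{approximation ratio} is the supremum, over all instances with $n$ cities and all initial tours, of the length of the output divided by the optimum. For the \textsc{(1,2)-TSP} we also take the supremum over $n$.

\subsubsection{Lin-Kernighan Algorithm}
We use the algorithm of \cite[Section 21.3]{KV}, on which \cite{Zhong} is based. Unlike practical implementations, it does not truncate its candidate lists.

Let $T$ be the current tour. An \emph{alternating walk} $P=(x_0,\dots,x_i)$ has distinct edges. The edges $\{x_0,x_1\},\{x_2,x_3\},\dots$ belong to $T$ and are called \emph{deleted}. The others do not belong to $T$ and are called \emph{added}. The \emph{gain} $g(P)$ is the length of the deleted edges minus the length of the added edges.

The algorithm builds such walks by depth-first search and stores the best gain $g^*$ of an improvement found so far, initially $0$. Every city is a candidate for $x_0$. Given $P=(x_0,\dots,x_i)$, a city $x$ is a candidate for $x_{i+1}$ under the following conditions.\footnote{The pseudocode printed in \cite{Zhong} has a different condition for odd $i$. We use the condition of \cite{KV}.}
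\begin{itemize}
\item For odd $i$: $x\notin\{x_0,x_i\}$, $\{x_i,x\}\notin T\cup P$ and $g(x_0,\dots,x_i,x)>g^*$.
\item For even $i$: $\{x_i,x\}\in T\setminus P$. If $i>p_2$, then in addition $\{x,x_0\}\notin T\cup P$, and $T\triangle(x_0,\dots,x_i,x,x_0)$ is a tour.
\end{itemize}
After choosing $x_i$ for an odd $i\geq3$, the algorithm closes the walk by $\{x_i,x_0\}$. If this gives a tour and a gain above $g^*$, it records the tour and updates $g^*$.

When no candidate for $x_i$ is left and $g^*>0$, it restarts from the recorded tour. If instead $g^*=0$, it returns to depth $\min\{i-1,p_1\}$, and it stops when this depth is negative. In particular, the last search examines every sequence of candidates $x_0,\dots,x_i$ with $i\leq p_1$.

\subsubsection{Flips and Greedy Rules}
Let $Q$ be a Hamiltonian path directed from $x_0$ to $z$, and let $(y,y')$ be one of its edges. The \emph{flip} at $(y,y')$ deletes $\{y,y'\}$ and adds $\{z,y\}$. The new path follows $Q$ up to $y$ and then traverses the rest of $Q$ backwards, ending in $y'$. In graph theory this is known as a P\'osa rotation \cite{Posa}.

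A walk $P=(x_0,\dots,x_i)$ with odd $i$ is \emph{feasible} if $Q=T\triangle P$ is a Hamiltonian path from $x_0$ to $z=x_i$. Suppose that $P$ is feasible and $i+1>p_2$. Then the next two cities $y,y'$ of the walk must describe a flip, since deleting the other edge at $y$ leaves a subtour. We call the flip \emph{legal} if $y$ is a candidate and $y'$ is a candidate after $y$.

\begin{definition}\label{def:greedy}
A rule for choosing candidates is \emph{greedy} if there is an $\alpha\in[0,1]$ with the following property. In the situation above, whenever $i+1>p_1$ and a legal flip exists, the rule chooses a legal flip of maximum \emph{score}
\[
\alpha\, c(y,y')-c(z,y).
\]
Ties may be broken in any way.
\end{definition}

The nearest neighbor rule has $\alpha=0$ and the lookahead rule has $\alpha=1$.

\subsubsection{Graphs of High Girth}
The Erd\H{o}s girth conjecture states that $\ex(N,2k)=\Theta(N^{1+1/(k-1)})$ for every fixed $k\geq 2$. For $k=2$ it holds by complete bipartite graphs. We use the following known results.

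\begin{theorem}[\cite{Benson,Brown,LUW}]\label{thm:ex}
For $k=3,4,6$ we have $\ex(N,2k)=\Omega(N^{1+1/(k-1)})$. For every fixed $k\geq3$ we have $\ex(N,2k)=\Omega(N^{1+2/(3k-5)})$.
\end{theorem}

\begin{lemma}[\cite{Zhong}]\label{lem:euler}
Every graph $G$ has a connected Eulerian subgraph $H$ with $|E(H)|/|V(H)|\geq |E(G)|/|V(G)|-1$.
\end{lemma}

\section{Outline of the Analysis}\label{sec:outline}
\subsection{Outline of the Lower Bound}
We start from the construction of Chandra, Karloff and Tovey \cite{CKT}, in which the tour follows an Euler tour of a graph of girth at least $2k$. An improvement has to delete more than $k$ edges of this graph, which a deep search could well do.

We therefore attach \emph{traps} to every vertex. A trap is entered along a long tour edge, which a greedy rule prefers to every edge of the graph. Inside the trap the rule prefers to stay, and it runs out of gain before it runs out of edges. The first $k$ deleted edges are arbitrary, but they allow the search to escape from a trap only $k$ times.

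\subsection{Outline of the Upper Bound}
As in \cite{Zhong}, we consider tour edges of about the same length and contract short arcs of an optimal tour. The proof in \cite{Zhong} takes an arbitrary short cycle of the resulting graph and turns it into a move. Nothing forces the intermediate stages of that move to be feasible.

We instead prescribe an order of the deleted edges along the tour that makes every stage feasible. We call such sequences \emph{zigzags}. Two zigzags with the same ends can be combined into an improving one, so it suffices to find many zigzags.

A zigzag alternates between long steps forward along the tour and short steps back. We show that, for one of the two orientations of the tour, there is a scale at which both kinds of steps are plentiful. Otherwise a short piece of the tour would give a denser counterexample. This is a problem on edge-ordered graphs in the sense of \cite{Gerbner}. Kucheriya and Tardos \cite{KT} used a density increment, and a choice between the two sides of a bipartite graph, to find edge-ordered forests. Our argument is in the same spirit, but it counts walks and loses no factor depending on $n$.

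\section{Lower Bound for Metric TSP}\label{sec:lower}
Throughout this section $k$ is fixed, $p_1\leq 2k-1$, $p_2\leq 2k-3$, and the rule is greedy.

\subsection{Construction of the Instance and the Tour}
Put $M:=2k+10$ and $C:=5M(k+9)$. Let $H$ be a connected Eulerian graph of girth at least $2k$ with $N$ vertices and $m$ edges, where $1\leq m\leq n/(10C)$. Then $N\leq m$. Put
\[
t:=\left\lfloor\frac{n}{CN}\right\rfloor\geq 10,\qquad \eta:=\frac1t,\qquad \lambda:=3+\frac\eta2 .
\]
Give the edges of $H$ length 1. To each vertex $v$ of $H$ attach trees of the following two kinds, and call $v$ the \emph{root} of their cities.
\begin{itemize}
\item A \emph{plain city} is a leaf joined to $v$ by an edge of length $2\eta$. There are at least $\frac12\deg(v)+1$ plain cities at $v$.
\item There are $M$ \emph{traps} at $v$. A trap has a \emph{gate} joined to $v$ by an edge of length $\eta$, a \emph{center} joined to the gate by an edge of length 3, and $(k+9)t$ leaves joined to the center by edges of length $\eta/2$. Two cities lie at the gate, and two cities, called \emph{twins}, lie at each leaf. The cities at the leaves are \emph{inside} the trap.
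\end{itemize}
This requires $m+N+NM(2+2(k+9)t)\leq m+CNt/2\leq n$ cities. We add plain cities until there are exactly $n$. Distances are lengths of shortest paths.

The tour $T$ follows an Euler tour of $H$ and visits a new plain city at every passage through a vertex. For each vertex, one of these passages continues by visiting all its traps and then all its plain cities not used by other passages. A trap is visited by taking one gate city, then all pairs of twins one after another, and then the other gate city. Thus $T$ has four kinds of edges:
\begin{itemize}
\item \emph{core edges} of length $1+4\eta$ between plain cities, one for each edge of $H$;
\item \emph{connectors} of length at most $4\eta$ between plain or gate cities with the same root;
\item \emph{lures} of length $\lambda$, two for each trap, between its gate and its inside;
\item \emph{inner edges} inside a trap, of length $0$ between twins and $\eta$ otherwise.
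\end{itemize}
The lures are the longest edges of $T$.

\begin{lemma}\label{lem:ratio}
The tour $T$ has length at least $m$, and the optimum is $O(N)$.
\end{lemma}
\begin{proof}
There are $m$ core edges. A spanning tree of $H$ together with all attached trees has length at most
\[
N+2\eta n+NM\left(\eta+3+\frac{k+9}{2}\right).
\]
This is $O(N)$ because $\eta n\leq 2CN$. Doubling this tree and shortcutting gives a tour.
\end{proof}

The distance between two cities is the sum of two parts. The \emph{$H$-part} is the distance between their roots. The \emph{tree part} is the total length of the attached tree edges that separate them. We say that the pair \emph{crosses} these tree edges.

\begin{lemma}\label{lem:core}
A tour $T'$ that contains all but at most $k$ core edges is at least as long as $T$.
\end{lemma}
\begin{proof}
Every tour crosses every tree edge at least twice, and $T$ does so exactly twice. It remains to compare the $H$-parts.

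Let $R\subseteq E(H)$ correspond to the missing core edges. For every edge of $T'$ that is not a core edge, take a shortest path in $H$ between the roots of its ends. If $T'$ is shorter than $T$, these paths have fewer than $|R|$ edges in total.

The paths together with $E(H)\setminus R$ form a closed walk, and $H$ is Eulerian. Hence the paths together with $R$ form a multigraph with even degrees. It has fewer than $2k$ edges, and some edge of $R$ occurs in it only once. Its edges of odd multiplicity therefore contain a cycle of length less than $2k$, a contradiction.
\end{proof}

\subsection{The Behavior of the Search}

\begin{lemma}\label{lem:trap}
Start the algorithm with $T$. Every flip $(y,y')$ that extends a walk with at least $k$ deleted edges and last city $z$ satisfies the following.
\begin{enumerate}
\item[(a)] If $z$ is inside a trap, then $\{y,y'\}$ is an inner edge or a lure of that trap.
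\item[(b)] If $z$ is not inside a trap, then neither is $y$, and $\{y,y'\}$ is a connector or a lure.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $2k-2>p_2$, a walk is feasible after its $k$th deleted edge. Since $2k>p_1$, it is extended from then on by greedy flips, which we call \emph{late}.

We use induction over the steps of the search. So far every walk has deleted at most $k$ core edges, and hence $g^*=0$ by Lemma~\ref{lem:core}. Let $P$ be the current walk and $Q:=T\triangle P$. Then $g(P)=c(T)-c(Q)>0$. We establish three facts.

\emph{Few edges are blocked.}
Call an edge $(y,y')$ of $Q\cap T$ \emph{blocked} if $y\in\{x_0,z\}$, or $\{z,y\}\in T\cup P$, or $\{y',x_0\}\in T\cup P$. All added edges lie in $Q$, so each of $x_0$ and $z$ has at most three neighbors in $T\cup P$. Thus at most eight edges are blocked. Any other edge of $Q\cap T$ gives a legal flip if and only if $c(z,y)<g(P)$.

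\emph{Every trap has an unblocked edge of $Q$ between twins.}
For a tree edge $f$, let $\kappa(f)$ be the number of edges of $Q$ crossing $f$ plus the number of ends of $P$ below $f$, that is, on the side away from the root. This is twice the number of subpaths that $Q$ induces below $f$. So $\kappa(f)\geq2$, and $\kappa(f)=4$ if $f$ leads to twins whose common edge has been deleted.

Suppose that $s$ edges between twins have been deleted. Every city is within distance 4 of its root, so the tree part of $Q$ is at least the tree part of $T$ plus $s\eta-8$. The $H$-part of $Q$ is at least $m-k$. Therefore
\[
0<g(P)\leq k+8-s\eta ,
\]
and $s<(k+8)t$. Each trap retains more than $t\geq10$ edges between twins, so one of them is unblocked.

\emph{Few traps are touched.}
A trap is \emph{touched} if one of its lures or inner edges has been deleted. Let $\Phi$ be the sum of $\kappa(f)-2$ over all edges $f$ between a gate and a center. Define $\Phi$ in the same way for every prefix of $P$, where both ends of the prefix $(x_0)$ are $x_0$.

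Initially $\Phi\leq2$. The term of a trap increases by 2 when the walk enters its inside along an added edge, and decreases by 2 when the walk leaves its inside along a deleted edge. Otherwise it does not change. Hence $\Phi\leq 2k$ after the $k$th deleted edge.

By (a) and (b), the late flips so far have not increased $\Phi$. Each of them that moved the last city out of a trap decreased $\Phi$ by 2. As $\Phi\geq0$ now, at most $k$ late flips did so. Consequently at most $k+1$ late flips moved the last city into a trap, and only such late flips can touch a new trap. Together with the first $k$ deleted edges, they touch at most $2k+1$ traps.

We can now prove (a). Let $z$ be inside a trap. The only other city at distance less than $\eta$ from $z$ is its twin, a neighbor in $T$. So every legal flip adds an edge of length at least $\eta$. As some flip is legal, so is the flip at an unblocked edge between twins of this trap, which adds length $\eta$ and has score $-\eta$.

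If $y$ is neither inside this trap nor at its gate, then $c(z,y)\geq\lambda+2\eta$, and the score is at most $-2\eta$. If $y$ is at the gate and a connector is deleted, the score is at most $4\eta-\lambda<-\eta$. All remaining flips satisfy (a).

For (b), let $v$ be the root of $z$ and $r\leq2\eta$ the distance from $z$ to $v$. Since $M>(2k+1)+8$, some trap at $v$ is untouched and has no blocked lure. Its lures and inner edges form a subpath of $Q$, whose first edge is a lure starting at the gate. The flip at this lure adds length at most $r+\eta$ and deletes length $\lambda$.

If $y$ is a plain city other than $z$, or lies inside a trap, then $c(z,y)\geq r+2\eta$. Whenever a flip with such a $y$ is legal, the flip at the lure is legal too and has a larger score. So the chosen $y$ is a gate city, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For large $n$, take a graph of girth at least $2k$ with $\lfloor n/(10C)\rfloor$ edges and $O(n^{1/\gamma})$ vertices. Lemma~\ref{lem:euler} gives a graph $H$ as above with $m/N=\Omega(n^{1-1/\gamma})$. By Lemma~\ref{lem:trap}, no walk of the search deletes more than $k$ core edges. By Lemma~\ref{lem:core} the algorithm returns $T$, and Lemma~\ref{lem:ratio} gives the ratio.
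\end{proof}

\section{Upper Bound for Metric TSP}\label{sec:upper}
\subsection{Zigzags}
Orient the tour $T$ and order its edges linearly along it, starting anywhere. Write $e^-$ for the tail and $e^+$ for the head of an edge $e$. The \emph{reverse} of $T$ has the opposite orientation and the opposite order.

\begin{definition}\label{def:zigzag}
A sequence $e_1,\dots,e_j$ of distinct edges is a \emph{zigzag} if the following conditions hold as far as the indices exist:
\begin{itemize}
\item $e_1<e_2$;
\item $e_i>e_{i-1}$ for odd $i\geq3$;
\item $\max\{e_1,\dots,e_{i-2}\}<e_i<e_{i-1}$ for even $i\geq4$.
\end{itemize}
Its \emph{walk} is $(e_1^+,e_1^-,e_2^-,e_2^+,e_3^+,e_3^-,\dots)$.
\end{definition}

For example, a zigzag with six edges satisfies $e_1<e_2<e_4<e_3<e_6<e_5$. Its walk joins tails to tails and heads to heads.

\begin{lemma}\label{lem:feasible}
After deleting $e_1$, the walk of a zigzag describes a sequence of flips.
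\end{lemma}
\begin{proof}
Let $Q_i$ be the path from $e_1^+$ obtained after deleting $e_i$. We must show that $Q_{i-1}$ traverses $e_i$ forwards for even $i$ and backwards for odd $i\geq3$. We maintain the following statement for even $i$:
\begin{quote}
$Q_i$ traverses the undeleted tour edges $f>e_i$ backwards and in decreasing order.
\end{quote}
The path $Q_1$ follows the orientation of $T$. So it traverses $e_2$ forwards, and the flip at $e_2$ establishes the statement for $i=2$.

Assume the statement for $i$. Then $e_{i+1}>e_i$ is traversed backwards. The flip at $e_{i+1}$ does not affect the edges $f>e_{i+1}$. The edges with $e_i<f<e_{i+1}$ still come after them, but now forwards and in increasing order. In particular $e_{i+2}$ is traversed forwards. The flip at $e_{i+2}$ reverses the edges with $e_{i+2}<f<e_{i+1}$ once more and does not affect those with $f>e_{i+1}$. This gives the statement for $i+2$.
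\end{proof}

A set of tour edges is \emph{separated} if no two of them share a city or are joined by an edge of $T$. A zigzag with at least two edges is \emph{improving} if its edges are separated, every nontrivial prefix of its walk has positive gain, and the walk closed by an edge to $e_1^+$ has positive gain.

\begin{lemma}\label{lem:found}
Let $p_1\geq2k-1$ and $p_2\geq0$, and let $T$ be the output of the algorithm. Then neither $T$ nor its reverse has an improving zigzag with at most $k$ edges.
\end{lemma}
\begin{proof}
Suppose there is one. By separation, the cities of its walk are distinct, and no edge between two different $e_i$ belongs to $T$. By Lemma~\ref{lem:feasible}, the walk can be closed to a tour after each of $e_2,\dots,e_j$. As the gains are positive, every city of the walk is a candidate in the last search, in which $g^*=0$. The walk ends at depth $2j-1\leq p_1$. So it is examined and yields an improvement, a contradiction.
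\end{proof}

\subsection{Ordered Graphs without Detours}
Let $G$ be a bipartite multigraph whose edges are linearly ordered. Every edge has its \emph{tail} in the first side and its \emph{head} in the second. The \emph{reverse} of $G$ arises by exchanging the sides and inverting the order.

\begin{definition}
A zigzag $e_1,\dots,e_j$ in $G$ is \emph{connected} if $e_i$ and $e_{i+1}$ have the same tail for odd $i$ and the same head for even $i$. It then forms a walk in $G$ starting at the head of $e_1$. It is a \emph{detour} if $j\geq2$ and the two ends of this walk are also joined by a walk with $j-2$ edges.
\end{definition}

\begin{lemma}\label{lem:extremal}
Let $k\geq2$, and let $G$ have $N$ vertices and $m$ edges. If neither $G$ nor its reverse has a detour with at most $k$ edges, then
\[
m^{1-1/k}\leq 2^{15}k^6N .
\]
\end{lemma}
\begin{proof}
Two parallel edges form a detour, so $G$ is simple. The assumption passes to subgraphs. We may therefore assume that $m\geq 1$ and that $G$ maximizes $m^{1-1/k}/N$ among its subgraphs. Then
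\begin{equation}\label{eq:minimal}
\text{every set $Y$ of edges has at least $N(|Y|/m)^{1-1/k}$ endpoints.}
\end{equation}
Put $d:=m/N$, $J:=8k^2$, $\Lambda:=16kJ=128k^3$ and $\delta:=\lfloor d/\Lambda^2\rfloor$. The claim is that $d\leq2\Lambda^2m^{1/k}$. We may assume $\delta\geq1$, and then it suffices to prove $\delta^k\leq m$.

\emph{Choice of a scale.}
All edges together form the only \emph{block} of level 0. Split each block of level $j$ into two intervals whose sizes differ by at most one. These are the blocks of level $j+1$. A block of level $j$ with at least two edges has at most $2m/2^j$ edges.

A \emph{cell} of level $j$ consists of a vertex and the edges incident to it in one block of level $j$. So on each level an edge has a tail cell and a head cell. A cell is \emph{heavy} if it has more than $d/\Lambda$ edges, and \emph{light} otherwise. A heavy cell has at least two edges. Each level has at most $\Lambda N$ heavy tail cells and at most $\Lambda N$ heavy head cells.

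Let $X_j$ be the set of edges both of whose cells of level $j$ are heavy. Then $X_0\supseteq X_1\supseteq\cdots$ and
\[
|X_0|\geq m-Nd/\Lambda\geq\tfrac34 m .
\]
Let $Y$ be the part of $X_J$ in one block of level $J$. Then $|Y|\leq2m/2^J$. By \eqref{eq:minimal}, the set $Y$ has at least $N(|Y|/m)2^{(J-1)/k}$ endpoints, and each of them gives a heavy cell in this block. Summing over the blocks yields
\[
|X_J|\leq 2\Lambda\, 2^{-(J-1)/k}\,m\leq \frac{512k^3}{2^{8k}}\,m\leq\tfrac14 m .
\]
Hence $|X_{j-1}\setminus X_j|\geq m/(2J)$ for some $1\leq j\leq J$. From now on blocks and cells are those of level $j$.

After reversing $G$ if necessary, there is a set $E\subseteq X_{j-1}$ of at least $m/(4J)=4km/\Lambda$ edges whose head cells are light. The edges of $E$ lie in at most $2\Lambda N$ tail cells, because each heavy cell of level $j-1$ splits into two cells.

\emph{Counting zigzags.}
An edge $f$ is an \emph{$i$-successor} of $e$ if
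\begin{itemize}
\item for $i=1$: $f$ lies in the tail cell of $e$ and $f>e$;
\item for even $i$: $f$ has the same head as $e$ and lies in a later block;
\item for odd $i\geq3$: $f$ lies in the tail cell of $e$ and $f<e$.
\end{itemize}
Call a sequence of edges of $E$ \emph{regular} if $e_{i+1}$ is always an $i$-successor of $e_i$. A regular sequence is a connected zigzag.

Put $E_{k-1}:=E$. For $i=k-2,\dots,1$ let $E_i$ consist of the edges of $E_{i+1}$ with at least $\delta$ $i$-successors in $E_{i+1}$. We claim that each step discards at most $2m/\Lambda$ edges.

For odd $i$ we discard at most $\delta$ edges from each tail cell, in total at most $2\Lambda N\delta\leq2m/\Lambda$. For even $i$, consider the first discarded edge with a given head. Every discarded edge with this head lies in the same light cell, or is one of its fewer than $\delta$ successors. So we discard at most $N(d/\Lambda+\delta)\leq2m/\Lambda$ edges.

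It follows that $|E_1|\geq4m/\Lambda$, and there are at least $(4m/\Lambda)\delta^{k-2}$ regular sequences of length $k-1$.

\emph{Two zigzags with the same ends.}
The \emph{start} of a regular sequence $e_1,\dots,e_i$ is the head of $e_1$. Its \emph{terminal} is the head of $e_i$ if $i$ is even, and the tail cell of $e_i$ if $i$ is odd.

Suppose that two different regular sequences of length $k-1$ have the same start and terminal. Removing a common last edge preserves this property. We thus obtain regular sequences $e_1,\dots,e_i$ and $f_1,\dots,f_i$ with the same start and terminal and with $e_i\neq f_i$. Since $G$ is simple, $i\geq2$.

If $i$ is even, name the sequences so that $f_i>e_i$. Among $e_1,\dots,e_{i-1}$ only $e_{i-1}$ can exceed $e_i$. It differs from $f_i$, since otherwise it would be parallel to $e_i$. If $i$ is odd, name the sequences so that $f_i<e_i$. Then $f_i$ is an $i$-successor of $e_i$.

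In both cases $e_1,\dots,e_i,f_i$ is a connected zigzag with $i+1\leq k$ edges. It has the same ends as the walk $f_1,\dots,f_{i-1}$. So it is a detour, contrary to the assumption.

There are at most $2\Lambda N^2$ pairs of a start and a terminal. We conclude that $(4m/\Lambda)\delta^{k-2}\leq2\Lambda N^2$. With $m=dN$ this gives $\delta^{k-1}\leq N$, and hence $\delta^k\leq dN=m$.
\end{proof}

\subsection{Bound on the Length of the Tour}

\begin{theorem}\label{thm:zigzag}
Let $k\geq2$. If neither $T$ nor its reverse has an improving zigzag with at most $k$ edges, then $c(T)$ is at most $O(k^9\sqrt[k]{n})$ times the optimum.
\end{theorem}
\begin{proof}
If the optimum is 0, all distances are 0. Otherwise scale it to 1, so that all distances are at most 1.

For $0<\ell\leq1$ let $m_\ell$ be the number of edges of $T$ with length in $((1-\frac1k)\ell,\ell]$. Each tour edge fails to be separated from at most four others. So we can select a separated set of at least $m_\ell/5$ of these edges.

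Cut the optimal tour, viewed as a circle, into $\lceil2k/\ell\rceil\leq3k/\ell$ half-open arcs of length at most $\rho:=\ell/(2k)$. Cities on the same arc have distance at most $\rho$. Let $G$ have one copy of every arc on each side. For each selected edge $e$, join the arc of $e^-$ on the first side to the arc of $e^+$ on the second, and order these edges as in $T$. Reversing $G$ corresponds to reversing $T$.

Suppose that $G$ or its reverse has a detour with $j\leq k$ edges, and consider the corresponding zigzag of the tour. Its deleted edges have total length more than
\[
j\left(1-\tfrac1k\right)\ell\geq(j-1)\ell .
\]
Its $j-1$ added edges have length at most $\rho$ each. Every deleted edge is longer than $\rho$, so all nontrivial prefixes have positive gain.

The walk with $j-2$ edges in $G$ shows that the closing edge has length at most $(j-2)\ell+(j-1)\rho$. Hence the closed walk has gain more than $\ell-2(j-1)\rho>0$. The zigzag is improving, a contradiction.

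Lemma~\ref{lem:extremal} therefore applies with $N\leq6k/\ell$. It gives $m_\ell^{1-1/k}\leq K/\ell$, where $K:=30\cdot2^{15}k^7$. With $\ell_0:=Kn^{1/k-1}$ this reads
\[
\ell\, m_\ell\leq K\sqrt[k]{n}\left(\frac{\ell_0}{\ell}\right)^{1/(k-1)} .
\]
Sum this over the values $\ell=(1-\frac1k)^i\geq\ell_0$ with $i\geq0$. The right-hand sides form a geometric series with largest term at most $K\sqrt[k]{n}$ and ratio at most $\exp(-1/k^2)$. Its sum is at most $(k^2+1)K\sqrt[k]{n}$.

All other edges are shorter than $\ell_0$, so their total length is at most $n\ell_0=K\sqrt[k]{n}$. Thus $c(T)\leq(k^2+2)K\sqrt[k]{n}$.
\end{proof}

Theorem~\ref{thm:upper} follows from Lemma~\ref{lem:found} and Theorem~\ref{thm:zigzag}.

\begin{proof}[Proof of Corollary~\ref{cor:dp}]
By Lemma~\ref{lem:feasible}, every zigzag with at most $k$ edges defines a $k$-move: perform its flips and close the path. This does not require separation. The local search performs a best such move, for $T$ or its reverse, as long as it shortens the tour. Theorem~\ref{thm:zigzag} gives the approximation ratio.

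To find a best move, fix $e_1$. For even $j$ let $\Gamma_j(a,b)$ be the largest gain, before closing, of a zigzag with $e_{j-1}=a$ and $e_j=b$. The next two edges $a',b'$ must satisfy $\max\{a,b\}<b'<a'$, and their contribution to the gain depends only on $b,a',b'$.

For all $b,b'$ tabulate the maximum of $\Gamma_j(a,b)$ over the $a$ with $\max\{a,b\}<b'$. Then each $\Gamma_{j+2}(a',b')$ is a maximum over $b$. This takes time $O(n^3)$. In the same time we can try all ways of closing the walk, either at once or after one more edge $e>b$ with $e\neq a$. There are $O(kn)$ choices of $j$ and $e_1$.
\end{proof}

\section{Comparing the Lower and Upper Bound}\label{sec:compare}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The upper bound is Theorem~\ref{thm:upper}. In the stated cases Theorem~\ref{thm:lower} applies with $\gamma=1+\frac1{k-1}$, for which $1-\frac1\gamma=\frac1k$.
\end{proof}

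For the other values of $k$, with the same parameters and rules, Theorem~\ref{thm:ex} gives the unconditional lower bound $\Omega(n^{2/(3k-3)})$.

\begin{remark}
For $p_1\geq2k-1$ and $p_2\geq2k-4$, Zhong \cite{Zhong} proves the bound $O(n^{1-1/\gamma})$ whenever $\ex(N,2k)=O(N^\gamma)$. This would be stronger than $O(\sqrt[k]{n})$ if the exponent in the girth conjecture were wrong. We do not obtain this refinement for smaller $p_2$, because Lemma~\ref{lem:extremal} counts walks and does not bound the girth.
\end{remark}

\section{Approximation Ratio for the (1,2)-TSP}\label{sec:12}

\begin{proof}[Proof of Theorem~\ref{thm:12}]
An improving 2-move is given by a closed alternating walk on four cities. We can start this walk so that its first deleted edge is longer than its first added edge. It is then examined whenever $p_1\geq3$. So the output is 2-optimal, and the ratio is at most $\frac32$ \cite{KMSV,Zhong3}.

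For the lower bound let $s\geq3$, and take cities $u_i,v_i$ for $1\leq i\leq2s$. Split the indices into the two \emph{groups} $\{1,\dots,s\}$ and $\{s+1,\dots,2s\}$. The edges of length 1 are all $\{u_i,v_i\}$, and all $\{v_i,u_{i-1}\}$ with $i-1$ and $i$ in the same group. They form two paths covering all cities, so the optimum is at most $4s+2$. The tour
\[
T:=(u_1,v_1,u_2,v_2,\dots,u_{2s},v_{2s},u_1)
\]
has length $6s$. We show that the algorithm does not change it.

If the first deleted edge has length 1, there is no candidate for $x_2$. So it is an edge $\{v_i,u_{i+1}\}$, where $u_{2s+1}:=u_1$. The exchange $u_h\leftrightarrow v_{2s+1-h}$ preserves the instance and reverses the tour. Hence we may assume $x_0=u_{i+1}$ and $x_1=v_i$.

We claim that after every deleted edge the gain is 2, the last city is some $v_j$ with $j\leq i$ in the group of $i$, and the current path follows $T$ from $u_{i+1}$ to $u_j$. Initially this holds with $j=i$. To keep the gain positive, the next added edge must have length 1. So the walk cannot continue if $j$ is the first index of its group, and otherwise it can only add $\{v_j,u_{j-1}\}$. Since $p_2=0$, this step is a flip, which deletes $\{u_{j-1},v_{j-1}\}$. This proves the claim.

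The closing edge $\{v_j,u_{i+1}\}$ always has length 2, so every closed walk has gain 0. The algorithm returns $T$, and $6s/(4s+2)$ tends to $\frac32$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABCC} D.~L. Applegate, R.~E. Bixby, V. Chv\'atal and W.~J. Cook. \emph{The Traveling Salesman Problem: A Computational Study}. Princeton University Press, 2006.

\bibitem{Benson} C.~T. Benson. Minimal regular graphs of girths eight and twelve. \emph{Canadian Journal of Mathematics}, 18:1091--1094, 1966.

\bibitem{Brown} W.~G. Brown. On graphs that do not contain a Thomsen graph. \emph{Canadian Mathematical Bulletin}, 9:281--285, 1966.

\bibitem{CKT} B. Chandra, H. Karloff and C. Tovey. New results on the old $k$-opt algorithm for the traveling salesman problem. \emph{SIAM Journal on Computing}, 28:1998--2029, 1999.

\bibitem{Gerbner} D. Gerbner, A. Methuku, D.~T. Nagy, D. P\'alv\"olgyi, G. Tardos and M. Vizer. Tur\'an problems for edge-ordered graphs. \emph{Journal of Combinatorial Theory, Series B}, 160:66--113, 2023.

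\bibitem{Helsgaun} K. Helsgaun. General $k$-opt submoves for the Lin-Kernighan TSP heuristic. \emph{Mathematical Programming Computation}, 1:119--163, 2009.

\bibitem{HZZ} S. Hougardy, F. Zaiser and X. Zhong. The approximation ratio of the 2-Opt heuristic for the metric traveling salesman problem. \emph{Operations Research Letters}, 48:401--404, 2020.

\bibitem{KMSV} S. Khanna, R. Motwani, M. Sudan and U. Vazirani. On syntactic versus computational views of approximability. \emph{SIAM Journal on Computing}, 28:164--191, 1998.

\bibitem{KV} B. Korte and J. Vygen. \emph{Combinatorial Optimization: Theory and Algorithms}. Springer, 4th edition, 2007.

\bibitem{KT} G. Kucheriya and G. Tardos. A characterization of edge-ordered graphs with almost linear extremal functions. \emph{Combinatorica}, 43:1111--1123, 2023.

\bibitem{LUW} F. Lazebnik, V.~A. Ustimenko and A.~J. Woldar. A new series of dense graphs of high girth. \emph{Bulletin of the American Mathematical Society}, 32:73--79, 1995.

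\bibitem{LK} S. Lin and B.~W. Kernighan. An effective heuristic algorithm for the traveling-salesman problem. \emph{Operations Research}, 21:498--516, 1973.

\bibitem{Marx} D. Marx. Searching the $k$-change neighborhood for TSP is W[1]-hard. \emph{Operations Research Letters}, 36:31--36, 2008.

\bibitem{Posa} L. P\'osa. Hamiltonian circuits in random graphs. \emph{Discrete Mathematics}, 14:359--364, 1976.

\bibitem{Zhong} X. Zhong. On the approximation ratio of the $k$-Opt and Lin-Kernighan algorithm. arXiv:1909.12755. Extended abstract in \emph{ESA 2020}.

\bibitem{Zhong3} X. Zhong. On the approximation ratio of the 3-Opt algorithm for the (1,2)-TSP. \emph{Operations Research Letters}, 49:515--521, 2021.

\bibitem{Zhong26} X. Zhong. Improved approximation ratio for the (1,2)-TSP via an asymptotically tight analysis of $k$-Opt. arXiv:2612.22863, 2026.
\end{thebibliography}
\end{document}
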